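\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{First-Transition Analysis without Double Sampling:\\
Minimax Exponents and a Doubly Exponential Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual methods for Markov chains draw two independent transitions from each sampled state. We determine what is lost without the second one. Consider an $s$-H\"older exit probability on the $d$-dimensional torus, for a chain that exits within $m$ steps and, when started uniformly, never has density above a fixed $\Lambda>1$. The transition kernel need not be smooth. With $n$ doubly sampled transitions, the mean squared error is $O(m^4n^{-2s/(2s+d)})$. With one path of $k\le m$ steps from each uniformly sampled state, we prove that any small fixed accuracy takes
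\[
\exp\Big(\Theta\Big(\big(1+d/\min(s,2)\big)^{m/k}\Big)\Big)
\]
paths in the worst case. We also find the exact minimax exponent as a function of $(\log n)^{k/m}$. The classical exponent survives if and only if $m/k=o(\log\log n)$. The condition $\Lambda>1$ is sharp: for $\Lambda=1$, single transitions achieve the double-sampling bound.
\end{abstract}

\section{Introduction}

Exit probabilities of a Markov chain satisfy a linear integral equation, obtained by conditioning on the first transition. This makes it possible to learn them from short simulations that are stopped long before the chain exits. If $H$ is the transition kernel restricted to a domain $K$, and $g$ is the probability of leaving through the desired exit in one step, the equation is
\begin{equation}\label{fta}
u=g+Hu.
\end{equation}

\citet{QBG} solve such \emph{first-transition analysis} (FTA) equations with neural networks. They draw states from a measure $\nu$ and simulate two independent transitions from each, which gives an unbiased estimate of the squared residual \citep{Baird}. For an $s$-H\"older solution in dimension $d$, they obtain the mean squared error $n^{-2s/(2s+d)}$ up to logarithms. Their theorem uses a domination condition $\nu H\le\Lambda\nu$ strong enough to make $H$ a contraction on $L^2(\nu)$, and they remark that contraction after $m$ steps would only change the constants. They leave open the role of $\Lambda$ and of the number of simulated steps, and expect both to matter in high dimension.

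In this paper, we ask whether this guarantee can be obtained without the second sample. The question arises whenever paths are recorded rather than simulated, since a recorded path cannot be branched. We answer it for periodic H\"older exit probabilities, uniform $\nu$, and chains with $H^m=0$ and $\nu H^j\le\Lambda\nu$ for all $j$. These problems are well conditioned, and double sampling solves them at a cost polynomial in $m$.

Our main result gives matching bounds for learning from $n$ unbranched paths of $k$ steps, for every fixed $\Lambda>1$. Put $B_*=1+d/\min(s,2)$. If $n\to\infty$ and $(\log n)^{k/m}\to B>B_*$, the minimax mean squared error is
\begin{equation}\label{deff}
n^{-\frac{2s}{2s+d_{\rm eff}}+o(1)},\qquad d_{\rm eff}=\frac{d}{1-B_*/B}.
\end{equation}
If $B<B_*$, no estimator is uniformly consistent. A small fixed accuracy takes $\exp(\Theta(B_*^{m/k}))$ paths. Thus $\Lambda$ has a threshold at $1$, the path length acts through $m/k$, and the dimension enters the base of a double exponential. The lower bounds apply to all estimators, including every network architecture and loss.

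The closest earlier work concerns offline reinforcement learning. \citet[Section 11.6]{SB} explain that the Bellman residual cannot be learned when distinct states look alike. \citet{Foster} prove lower bounds by planting hidden types among many states. \citet{Jia}, building on that paper and on \citet{XJ}, show that policy evaluation is governed by an aggregated chain, and deduce lower bounds exponential in the horizon. We use both hidden types and aggregation. Those lower bounds concern function classes designed for the hard instance, and do not give rates over H\"older classes. The idea of confining the information to a small cap around the maximum of the solution appears, for linear features, in \citet{Zanette}.

On the positive side, \citet{CQ} attain the classical nonparametric rate from single transitions when the discount factor is fixed and the transition density is bounded. \citet{CW} use our data model on finite state spaces and show that short paths can be far more efficient than complete ones. The bias of exit probabilities computed from aggregated chains is discussed by \citet{AWZ}. To our knowledge, the exponent \eqref{deff}, the base $B_*$, and the bound on aggregated exit times behind them are new.

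Section~\ref{s:model} sets up the problem and treats double sampling and the case $\Lambda=1$. Section~\ref{s:main} states the main theorem. Section~\ref{s:agg} bounds the exit time of an aggregated chain, and Section~\ref{s:est} uses that chain to build an estimator. Section~\ref{s:conc} concludes. Section~\ref{s:proof} constructs the hard chains and completes the proof.

\section{First-transition analysis with one or two samples}\label{s:model}

Let $K$ be the cube $[0,1]^d$ with opposite faces identified, and let $\nu$ be the uniform distribution on $K$. The chain $X=(X_j:j\ge0)$ has kernel $P$ on $K\cup\{\partial_0,\partial_1\}$, where $\partial_0$ and $\partial_1$ are absorbing. Let $H$ be the restriction of $P$ to $K$, and let $T=\inf\{j:X_j\notin K\}$. We want to estimate
\[
u^*(x)=\Prob_x(X_T=\partial_1),\qquad x\in K,
\]
which solves \eqref{fta} with $g(x)=P(x,\{\partial_1\})$.

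\begin{assumption}[Exit time and domination]\label{a:dom}
$H^m=0$, and $\nu H^j\le\Lambda\nu$ for every $j\ge1$, where $\Lambda\ge1$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
$u^*$ belongs to $\F=\{u:K\to[0,1]\;:\;\norm{u-1/2}_{C^s}\le1\}$, where $s>0$.
\end{assumption}

The $C^s$ norm controls the derivatives of order up to $r=\lceil s\rceil-1$ and the $(s-r)$-H\"older seminorms of those of order $r$. We extend each $u\in\F$ by $u(\partial_0)=0$ and $u(\partial_1)=1$, so that differences of members of $\F$ vanish off $K$. We write $\norm{\cdot}_2$ for the $L^2(\nu)$ norm. Positive constants $c,C$ may change from line to line. They may depend on $s,d,\Lambda$ and on the parameter $B=1+\theta$ used below, but never on $n$, $k$, $m$ or the chain.

Assumption~\ref{a:dom} implies the $m$-step condition suggested by \citet{QBG}. By Cauchy--Schwarz, it also gives $\norm{H^jw}_2\le\sqrt\Lambda\norm{w}_2$. Since $(I-H)^{-1}=\sum_{j<m}H^j$,
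\begin{equation}\label{cond}
\norm{w}_2\le m\sqrt\Lambda\,\norm{(I-H)w}_2 .
\end{equation}
The next result is our benchmark. Its first case is a version of the guarantee of \citet{QBG}. Its second case uses the positivity that underlies on-policy temporal-difference learning \citep{TVR}.

\begin{proposition}[Polynomial cost]\label{p:base}
Under Assumptions~\ref{a:dom} and~\ref{a:smooth}, there is an estimator with $\E\norm{\hat u-u^*}_2^2\le Cm^4n^{-2s/(2s+d)}$ in each of the following cases.
\begin{enumerate}
\item[(i)] We observe $n$ independent triples $(X_0,X_1,X_1')$, where $X_0\sim\nu$ and $X_1,X_1'$ are independent draws from $P(X_0,\cdot)$.
\item[(ii)] $\Lambda=1$, and we observe $n$ independent pairs $(X_0,X_1)$ with $X_0\sim\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\epsilon=n^{-s/(2s+d)}$. The standard entropy bound for H\"older balls gives a sup-norm $\epsilon$-net $\mathcal N\subseteq\F$ with $\log|\mathcal N|\le C\epsilon^{-d/s}=Cn\epsilon^2$. Put $\ell_u=u(X_0)-u(X_1)$ and $\ell'_u=u(X_0)-u(X_1')$. In the two cases, respectively, let
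\[
Z_{u,v}=\ell_u\ell_u'-\ell_v\ell_v',\qquad Z_{u,v}=(u-v)(X_0)\,(\ell_u+\ell_v).
\]
Say that $u$ beats $v$ if the sample mean of $Z_{u,v}$ is at most zero. Since $Z_{u,v}=-Z_{v,u}$, one member of each pair beats the other. As in \citet{Birge}, choose $\hat u\in\mathcal N$ to minimize the largest $L^2$ distance to a member that beats it. If every member that beats $v$ is within distance $t$ of $v$, then $\norm{\hat u-v}_2\le t$, whichever of $\hat u,v$ beats the other.

Fix $v\in\mathcal N$ within $\epsilon$ of $u^*$, and put $w=u-v$. Up to an error $C\epsilon\norm w_2$, the mean of $Z_{u,v}$ is $\norm{(I-H)w}_2^2$ in case (i) and $\langle w,(I-H)w\rangle$ in case (ii). In case (ii),
\[
2\langle w,(I-H)w\rangle=\norm{(I-H)w}_2^2+\norm w_2^2-\norm{Hw}_2^2\ge\norm{(I-H)w}_2^2 .
\]
By \eqref{cond}, in both cases $\E Z_{u,v}\ge c\norm w_2^2/m^2$ whenever $\norm w_2\ge Cm^2\epsilon$. Also $|Z_{u,v}|\le2$ and $\E Z_{u,v}^2\le C\norm w_2^2$. Bernstein's inequality and a union bound give
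\[
\Prob(\norm{\hat u-v}_2>t)\le\exp(Cn\epsilon^2-cnt^2/m^4),\qquad t\ge Cm^2\epsilon .
\]
Integration over $t$ finishes the proof.
\end{proof}

\section{Sample complexity}\label{s:main}

From now on, the data are $n$ independent paths $(X_0,\dots,X_k)$ with $X_0\sim\nu$. Define
\[
\Risk(n,k,m)=\inf_{\hat u}\sup_P\E\norm{\hat u-u^*}_2^2,
\]
where the supremum is over chains satisfying Assumptions~\ref{a:dom} and~\ref{a:smooth}. Put
\[
\bar s=\min(s,2),\qquad B_*=1+\frac d{\bar s},\qquad
\rho(B)=\frac{2s(B-B_*)_+}{2s(B-B_*)_++dB},\qquad \rho(\infty)=\frac{2s}{2s+d}.
\]

\begin{theorem}[Matching bounds without double sampling]\label{t:main}
Fix $s>0$, $d\ge1$, $\Lambda>1$ and $B\in[B_*,\infty)$. There are constants $c,C>0$ such that, for all $n\ge2$ and $1\le k\le m$,
\begin{align}
\Risk(n,k,m)&\ge c\,n^{-\rho(B)} &&\text{if }\log n\le cB^{m/k},\label{lower}\\
\Risk(n,k,m)&\le C\,n^{-\rho(B)-ck/m} &&\text{if }\log n\ge CB^{m/k}.\label{upper}
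\end{align}
The upper bound also holds for the squared supremum norm, and uses only the two endpoints of each path.
\end{theorem}

\begin{corollary}[Fixed accuracy]\label{c:fixed}
Let $\Lambda>1$, and let $N_\varepsilon(k,m)$ be the least $n\ge2$ with $\Risk(n,k,m)\le\varepsilon^2$. There is $\varepsilon_0=\varepsilon_0(s,d,\Lambda)>0$ such that, for $0<\varepsilon<\varepsilon_0$ and $1\le k\le m$,
\[
c\,B_*^{m/k}\le\log N_\varepsilon(k,m)\le C_\varepsilon B_*^{m/k}.
\]
\end{corollary}

\begin{proof}
Take $B=B_*$, so that $\rho(B)=0$. The first inequality follows from \eqref{lower}. The second follows from \eqref{upper}, because $B_*^x/x\ge\log B_*$ for $x>0$.
\end{proof}

\begin{corollary}[Minimax exponent]\label{c:exp}
Let $\Lambda>1$, and let $k\le m$ depend on $n\to\infty$. If $(\log n)^{k/m}\to B\in[1,\infty]$, then
\[
\Risk(n,k,m)=n^{-\rho(B)+o(1)},
\]
and the risk stays bounded away from zero if $B<B_*$. In particular, $\Risk(n,k,m)=n^{-2s/(2s+d)+o(1)}$ if and only if $m/k=o(\log\log n)$.
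\end{corollary}

\begin{proof}
For fixed $B'>1$, the ratio $\log n/(B')^{m/k}$ tends to $0$ if $B'>B$, and to $\infty$ if $B'<B$. Apply Theorem~\ref{t:main} at such values $B'\ge B_*$, and use $\Risk\le1$ and the continuity of $\rho$. For the lower bound at $B=\infty$, consider chains that exit in one step. The problem is then binary regression over a H\"older ball, whose minimax risk is at least $cn^{-2s/(2s+d)}$ \citep{Stone}. The last assertion follows by passing to subsequences.
\end{proof}

\textbf{Where the base comes from.}
The following heuristic guides both proofs. Suppose that two candidate solutions differ by a function $w$ with maximum $1$, and that $\{1-w\le x\}$ has volume about $x^\theta$. Single paths reveal only local averages of the residual. A group of hidden states of mass $x_0^\theta$, located where $1-w\approx x$, can jump to $1-w\approx x'$ without disturbing these averages if $x_0^\theta x'\lesssim x^{1+\theta}$. Each jump thus multiplies $\log(x/x_0)$ by $1+\theta$. In $m$ jumps, the true chain escapes from depth $\log(1/x_0)\approx(1+\theta)^m$, although it appears to stay trapped near the maximum. At a fixed amplitude, smoothness limits $\theta$ to $d/\bar s$. Smaller amplitudes allow many peaks of different heights, and hence larger $\theta$.

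\section{Exit times of aggregated chains}\label{s:agg}

Let $\lambda_1,\dots,\lambda_J$ be non-negative functions on $K$ with $\sum_j\lambda_j=1$ and $\int\lambda_j\,d\nu=1/J$, extended by zero to the exits. The \emph{aggregated chain} has transition matrix and mean exit times
\[
Q_{ij}=J\int_K\lambda_i\,(H^k\lambda_j)\,d\nu,\qquad \tau=\sum_{t\ge0}Q^t\one,\qquad\tau_*=\max_j\tau_j .
\]
The true chain exits within $h=\lceil m/k\rceil$ blocks of $k$ steps. The aggregated chain forgets how long it has been running, so it may live much longer.

\begin{proposition}[Aggregated exit time]\label{p:agg}
Under Assumption~\ref{a:dom}, for every $\theta>0$ there is $C=C(\theta,\Lambda)$ such that
\[
\log\tau_*\le\max\Big\{C(1+\theta)^h,\ \frac{\log J}{\theta+1/(2h)}\Big\}.
\]
\end{proposition}

\begin{proof}
Let $v$ be any partial sum of the series for $\tau$, so that $v-Qv\le\one$. It suffices to bound $Y=\log(1+\max_jv_j)$.

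Start the true chain from $\nu$. Given its path, draw independent indices $I_t$ with probabilities $\lambda_j(X_{tk})$, for as long as $X_{tk}\in K$. Put $\xi_t=\log(e^Y-v_{I_t})$ before the exit and $\xi_t=Y$ afterwards. Then $\xi_t\in[0,Y]$ and $\xi_h=Y$. The function $V(x)=\Prob(\xi_0\le x)$ satisfies $V(0)\ge1/J$. Moreover,
\[
\E[e^{\xi_1}\mid I_0]=e^Y-(Qv)_{I_0}\le e^{\xi_0}+1\le2e^{\xi_0}.
\]
For $x<Y$, domination and Markov's inequality therefore give
\begin{equation}\label{cross}
\Prob(\xi_t\le x,\ \xi_{t+1}>x')\le\Lambda\Prob(\xi_0\le x,\ \xi_1>x')\le2\Lambda e^{x-x'}V(x).
\end{equation}

Put $a=2\log(4\Lambda)\sum_{t\ge1}t(1+\theta/2)^{-t}$. We claim that, for $x_0\in[0,Y]$ and $\vartheta\ge\theta/2$,
\begin{equation}\label{claim}
V(x)\le V(x_0)e^{\vartheta(x-x_0)}\text{ on }[x_0,Y]
\quad\Longrightarrow\quad Y-x_0\le\tfrac a2(1+\vartheta)^h .
\end{equation}
Indeed, let $y_0=0$ and $y_{t+1}=(1+\vartheta)y_t+(t+1)\log(4\Lambda)$, so that $y_h\le\frac a2(1+\vartheta)^h$. Suppose $x_0+y_h<Y$. On the event $\xi_0\le x_0$, there is then some $t<h$ with $\xi_t\le x_0+y_t$ and $\xi_{t+1}>x_0+y_{t+1}$. By \eqref{cross},
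\[
V(x_0)\le2\Lambda V(x_0)\sum_{t<h}e^{(1+\vartheta)y_t-y_{t+1}}
\le2\Lambda V(x_0)\sum_{t\ge1}(4\Lambda)^{-t}<V(x_0).
\]
This contradiction proves \eqref{claim}.

Now put $y_*=a(1+\theta/2)^h$ and $\vartheta(y)=(y/a)^{1/h}-1$. Let $\Psi(y)=\int_{y_*}^y\vartheta(z)\,dz$ for $y>y_*$, and $\Psi(y)=0$ otherwise. Choose $x_0$ to maximize the upper semicontinuous function $\log V(x)+\Psi(Y-x)$ on $[0,Y]$. If $y=Y-x_0$ exceeded $y_*$, then for $x\ge x_0$ we would have
\[
\log V(x)-\log V(x_0)\le\Psi(y)-\Psi(Y-x)\le\vartheta(y)(x-x_0),
\]
and \eqref{claim} would give $y\le y/2$. Hence $\Psi(Y-x_0)=0$ and the maximum is at most zero. Evaluating at $x=0$ shows that $\Psi(Y)\le\log J$.

Finally, suppose $Y\ge C(1+\theta)^h$, with $C$ large enough that $Y\ge e^2a(1+\theta)^h$ and $Y\ge h\theta y_*$. Since $h/(h+1)\ge e^{-1/h}$,
\[
\Psi(Y)\ge Y\Big[\frac h{h+1}\Big(\frac Ya\Big)^{1/h}-1\Big]-\frac{\theta y_*}2
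\ge Y\big[(1+\theta)e^{1/h}-1\big]-\frac Y{2h}\ge\Big(\theta+\frac1{2h}\Big)Y. \qedhere
\]
\end{proof}

\section{Estimating exit probabilities from single paths}\label{s:est}

Fix an integer $q\ge3$. Let $x_1,\dots,x_J$ be the grid of spacing $1/q$ on $K$, so that $J=q^d$. Let $\lambda_j$ be the multilinear interpolation weights of this grid, and define $\tau$ and $\tau_*$ as above. Give each observed path a random index $I$, equal to $j$ with probability $\lambda_j(X_0)$. Write $\E_j$ for expectation given $I=j$, and $\hat\E_j$ for the average over the paths with index $j$. Define
\[
\hat Q_{jl}=\hat\E_j\lambda_l(X_k),\qquad\hat G=\sum_{t\ge0}\hat Q^t,\qquad
\hat R_j(u)=\hat\E_j[u(X_0)-u(X_k)].
\]
The estimator minimizes a preconditioned residual over the compact set $\F$:
\begin{equation}\label{est}
\hat u\in\arg\min_{u\in\F}\norm{\hat G\hat R(u)}_\infty .
\end{equation}
If some index is unused or $\hat G$ is not finite, set $\hat u=1/2$.

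\begin{proposition}[Error of the estimator]\label{p:est}
Under Assumptions~\ref{a:dom} and~\ref{a:smooth},
\[
\E\norm{\hat u-u^*}_\infty^2\le C\Big(\frac{\tau_*J\log(nJ)}n+\tau_*^{2s/\bar s}J^{-2s/d}\Big).
\]
\end{proposition}

The first term has $\tau_*$ rather than $\tau_*^2$, which is needed to match the lower bound. We obtain it by adapting the total-variance argument of \citet{AMK}.

\begin{proof}
Put $\epsilon^2=C_1J\log(nJ)/n$, with $C_1$ large, and $\ell=\tau_*^{1/\bar s}/q$. We may assume $8\tau_*\epsilon^2\le1$ and $\ell\le1$, since otherwise the bound is trivial. By Chernoff's bound, each index is then used at least $n/(2J)$ times with probability at least $1-1/n$. Given such indices, Bernstein's inequality shows that any fixed statistic $Z$ with $|Z|\le b$ satisfies
\begin{equation}\label{bern}
|\hat\E_jZ-\E_jZ|\le\epsilon(\E_jZ^2)^{1/2}+b\epsilon^2\quad\text{for all }j,
\end{equation}
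with probability at least $1-2/n$. We use \eqref{bern} for $d+3$ statistics. The exceptional event adds at most $C/n$ to the risk.

\emph{Stability.} Let $F_j=4\tau_*\tau_j-\tau_j^2\in[0,3\tau_*^2]$. Draw $I'$ with probabilities $\lambda_l(X_k)$, and set $\tau_{I'}=F_{I'}=0$ if the path has exited. The increment $\Delta=\tau_{I'}-\tau_I$ has $\E_j\Delta=-1$, and
\[
F_I-F_{I'}=-(4\tau_*-2\tau_I)\Delta+\Delta^2,\qquad|F_I-F_{I'}|\le4\tau_*|\Delta|.
\]
Let $Z=F_I-\sum_l\lambda_l(X_k)F_l$, the average of $F_I-F_{I'}$ over $I'$. With $v_j=\E_j\Delta^2$, we have $\E_jZ\ge2\tau_*+v_j$ and $\E_jZ^2\le16\tau_*^2v_j$. By \eqref{bern},
\[
(F-\hat QF)_j\ge2\tau_*+v_j-4\tau_*\epsilon\sqrt{v_j}-3\tau_*^2\epsilon^2\ge2\tau_*-7\tau_*^2\epsilon^2\ge\tau_* .
\]
Iterating this Lyapunov inequality gives $\hat G\one\le F/\tau_*\le3\tau_*\one$.

\emph{Consistency.} Let $w\in C^s(K)$ be extended by zero to the exits, and let $\mathbf w=(w(x_j))_j$. Multilinear interpolation reproduces affine functions, so its error is at most $Cq^{-\bar s}\norm w_{C^{\bar s}}$. By symmetry, $\E_j(X_0-x_j)=0$ in local coordinates. Thus \eqref{bern} gives $|\hat\E_j(X_0-x_j)|\le C\epsilon/q$. Interpolating at $X_k$ and expanding $w(X_0)$ about $x_j$, we get, for all such $w$ simultaneously,
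\[
\norm{\hat R(w)-(\mathbf w-\hat Q\mathbf w)}_\infty\le Cq^{-\bar s}\norm w_{C^{\bar s}}+C\epsilon q^{-1}\norm w_{C^1},
\]
where the last term is omitted if $s\le1$. Multiply by $\hat G$. Note that $\tau_*q^{-\bar s}=\ell^{\bar s}$, and that $\tau_*\epsilon/q\le\ell\epsilon\sqrt{\tau_*}\le\ell$ because $\bar s\le2$. The H\"older interpolation inequality $\norm w_{C^r}\le C\norm w_\infty^{1-r/s}\norm w_{C^s}^{r/s}$ for $0<r\le s$, together with Young's inequality, now gives
\begin{equation}\label{consist}
\norm{\hat G\hat R(w)-\mathbf w}_\infty+\big(\norm w_\infty-\norm{\mathbf w}_\infty\big)
\le\tfrac12\norm w_\infty+C\ell^s\norm w_{C^s}.
\end{equation}

\emph{Noise.} Let $\sigma_j^2=\E_j(u^*(X_0)-u^*(X_k))^2$. Since $(u^*(X_t))$ is a martingale, \eqref{bern} gives $|\hat R_j(u^*)|\le\epsilon\sigma_j+\epsilon^2$. The function $f=u^*(1-u^*)$ vanishes at the exits and has $\norm f_{C^s}\le C$. It satisfies
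\[
\E_j[f(X_0)-f(X_k)]=\sigma_j^2,\qquad|f(X_0)-f(X_k)|\le|u^*(X_0)-u^*(X_k)|.
\]
Hence \eqref{bern} gives $\sigma_j^2\le2\hat R_j(f)+3\epsilon^2$. By \eqref{consist}, $\norm{\hat G\hat R(f)}_\infty\le C$, so $\sum_j\hat G_{ij}\sigma_j^2\le C$ for every $i$. Cauchy--Schwarz yields
\[
\norm{\hat G\hat R(u^*)}_\infty\le C\epsilon\sqrt{\tau_*}+3\tau_*\epsilon^2\le C\epsilon\sqrt{\tau_*}.
\]

By \eqref{est}, the error $w=\hat u-u^*$ has $\norm{\hat G\hat R(w)}_\infty\le C\epsilon\sqrt{\tau_*}$. Since $\norm w_{C^s}\le2$, \eqref{consist} gives $\norm w_\infty\le C(\epsilon\sqrt{\tau_*}+\ell^s)$.
\end{proof}

\section{Conclusions}\label{s:conc}

Double sampling is usually introduced to remove the bias of a gradient. For the exit problems studied here, it also supplies information that single paths provide only at a doubly exponential cost, as soon as $\Lambda$ exceeds $1$. To recover the classical exponent without it, the path length must be of larger order than $m/\log\log n$.

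The hard solutions constructed below are constant near the faces of the cube, so the lower bound also holds for non-periodic H\"older balls. Our upper bound does use periodicity. The hard kernels vary on a fine spatial scale, which is allowed when only $u^*$ is assumed smooth. We have not determined the rates under quantitative smoothness of the kernel, or for expected hitting times.

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

We first construct a smooth profile $w$ and a schedule of jumps. We then hide the schedule in chains whose exit probabilities are $(1\pm Mw)/2$. Throughout,
\[
\theta=B-1,\qquad D=\frac d{\bar s}\le\theta,\qquad\gamma=B+\frac{2s}d(\theta-D),
\qquad\text{so that}\quad\rho(B)=\frac{2s(\theta-D)}{d\gamma}.
\]

\subsection{Preliminaries: the two-point bound}

We use Le Cam's method \citep[Chapter 2]{Tsybakov} in the following form. Suppose two priors are supported on admissible chains with solutions $u_+$ and $u_-$, respectively. If the two resulting laws of the data are within total variation distance $v$, then
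\begin{equation}\label{lecam}
\Risk(n,k,m)\ge\tfrac14(1-v)\norm{u_+-u_-}_2^2 .
\end{equation}
This follows by integrating $\norm{\hat u-u_+}_2^2+\norm{\hat u-u_-}_2^2\ge\frac12\norm{u_+-u_-}_2^2$ against the minimum of the two laws. By Pinsker's inequality, a Kullback--Leibler divergence of at most $1/2$ gives $v\le1/2$. For $|x|\le1/2$, the divergence between Bernoulli laws with parameters $(1\pm x)/2$ is $x\log\frac{1+x}{1-x}\le4x^2$.

\subsection{Construction of the hard chains}

The class of admissible chains grows with $\Lambda$, so in this subsection we assume $1<\Lambda\le2$. Put $\alpha=(\log\Lambda)/(2B)$, and note that $e^\alpha\le2$.

\begin{proposition}[Profile]\label{p:profile}
Let $0<\eta<1/5$ and $0<\delta<1$. There are a set $A\subseteq K$, a function $\zeta:A\to[0,1]$ with $\nu(\zeta\le t\mid A)=t^\theta$ for $t\in[0,1]$, and a continuous $\Phi:[0,\infty)\to[0,1]$ equal to $1$ on $[1,\infty)$, such that
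\begin{equation}\label{Phi}
\Phi(t)\le(1+\eta)\max(t,\delta)\quad(t\ge0),\qquad\Phi(t)\ge(1-\eta)t\quad(\delta\le t\le1).
\end{equation}
The function $w$ equal to $1-\Phi(\zeta)$ on $A$ and to zero elsewhere satisfies
\[
\norm w_2\ge c,\qquad\norm w_{C^s}\le C\delta^{-s(\theta-D)/d}.
\]
The constants may depend on $\eta$, but not on $\delta$.
\end{proposition}

\begin{proof}
Suppose first that $\theta>D$. Divide $K$ into $N=q^d$ equal cubes with centers $x_0,\dots,x_{N-1}$. On cube $i$, put
\[
f(x)=(i/N)^{1/(\theta-D)}+|4q(x-x_i)|^{\bar s}.
\]
For $0\le t\le1$, the volume of $\{f\le t\}$ is
\[
V(t)=\frac{c_d}N\sum_{i=0}^{N-1}\big(t-(i/N)^{1/(\theta-D)}\big)_+^D ,
\]
where $c_d$ is the volume of a ball of radius $1/4$. This is a left Riemann sum of a decreasing function. The corresponding integral equals $c't^\theta$ for a constant $c'>0$, so
\[
c't^\theta\le V(t)\le c't^\theta+c_dt^D/N .
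\]
The map $Z(t)=(V(t)/V(1))^{1/\theta}$ is an increasing homeomorphism of $[0,1]$. Take the least $q$ with $N\ge C'\delta^{-(\theta-D)}$. For $C'$ large, both $Z(t)/t$ and its reciprocal are at most $1+\eta/3$ on $[\delta/2,1]$. If $\theta=D$, take instead $q=1$ and $f(x)=|4(x-x_0)|^{\bar s}$, for which $Z(t)=t$.

Fix a smooth non-decreasing $\chi$ with $t\le\chi(t)\le(1+\eta/3)t$ on $[0,1]$ and $\chi=1$ on $[1,\infty)$. Set $A=\{f\le1\}$, $\zeta=Z(f)$, and $\Phi=\chi\circ Z^{-1}$ on $[0,1]$. Since $Z(\delta/2)\le\delta$, the ratio $\Phi(t)/t$ lies in $[1-\eta,1+\eta]$ for $t\in[\delta,1]$. Monotonicity gives the rest of \eqref{Phi}.

We have $w=1-\chi(f)$. The function $|x|^{\bar s}$ is locally $C^s$, and $w$ is supported on the balls of radius $1/(4q)$ around the centers. Hence $\norm w_{C^s}\le Cq^s\le C\delta^{-s(\theta-D)/d}$. Finally, $w\ge1/4$ on $\{f\le1/2\}$, which has volume at least $c$.
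\end{proof}

The schedule first climbs toward the maximum of $w$, then retraces its steps, and then runs away in jumps of increasing length. The climbing stages get the extra weight $\Lambda$. This is enough to make the average motion point toward the maximum.

\begin{proposition}[Schedule]\label{p:schedule}
There are $\eta\in(0,1/5)$, an integer $L_0$, integers $a_1,a_2,\dots$ and weights $\Lambda_t\in\{1,\Lambda\}$, all depending only on $B$ and $\Lambda$, with the following properties. The increments $\Delta_t=a_{t+1}-a_t$ are at least $-1$. For every $L\ge L_0$, we have $\Delta_L\ge cB^L$, and the probabilities $p_t\propto\Lambda_te^{-\theta\alpha a_t}$ on $\{1,\dots,L\}$ satisfy
\begin{equation}\label{drift}
\sum_{t=1}^Lp_te^{\alpha\Delta_t}\le1-5\eta .
\end{equation}
\end{proposition}

\begin{proof}
Choose an integer $U$ with $2/\sqrt U\le\theta/2$ and $\sum_{b\ge U}e^{-\alpha\sqrt b}\le\alpha^2/2$. Put $b_0=U$ and $b_{i+1}=\lfloor Bb_i-\sqrt{b_i}\rfloor$. Then
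\[
b_{i+1}\ge b_i\big(B-2/\sqrt{b_i}\big)\ge(1+\theta/2)b_i .
\]
Thus $\sum_ib_i^{-1/2}<\infty$. The first inequality then gives $b_i\ge cB^i$, and the second gives $b_{i+1}-b_i\ge cB^i$. Let $(a_t)$ be the sequence
\[
U,\ U-1,\ \dots,\ 1,\ 0,\ 1,\ \dots,\ U-1,\ b_0,\ b_1,\ b_2,\ \dots
\]
Set $L_0=2U+1$, $\Lambda_t=\Lambda$ for $t\le U$, and $\Lambda_t=1$ for $t>U$.

Consider $\sum_{t\le L}\Lambda_te^{-\theta\alpha a_t}(e^{\alpha\Delta_t}-1)$. Since $\Lambda=e^{2B\alpha}$, its first $2U$ terms add up to
\[
(e^\alpha-1)(1-\Lambda e^{-B\alpha})\sum_{j=0}^{U-1}e^{-\theta\alpha j}\le-\alpha^2 .
\]
The other terms add up to at most $\sum_ie^{\alpha(b_{i+1}-Bb_i)}\le\sum_ie^{-\alpha\sqrt{b_i}}\le\alpha^2/2$. The normalizing constant of $(p_t)$ is at most $(1+\Lambda)/(1-e^{-\theta\alpha})$. This proves \eqref{drift}, with $\eta$ independent of $L$.
\end{proof}

Fix this $\eta$, a number $\delta\in(0,1)$, and the corresponding profile. Fix also an integer $L$ such that
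\begin{equation}\label{Lcond}
L\ge L_0,\qquad\delta e^{\alpha\Delta_L}\ge1,\qquad kL\le m .
\end{equation}
We call $t\in\{1,\dots,L\}$ a \emph{type}. A state of type $t$ will try to multiply $\zeta$ by $e^{\alpha\Delta_t}$. The type is \emph{terminal} at $x\in A$ if $t=L$ or $\zeta(x)e^{\alpha\Delta_t}>1$. Put $\phi_t(x)=1$ for terminal types, and $\phi_t(x)=\Phi(\zeta(x)e^{\alpha\Delta_t})$ otherwise. The \emph{cap} is the set $\{x\in A:\zeta(x)<e^\alpha\delta\}$. Its measure is at most $(2\delta)^\theta$.

\begin{proposition}[Balancing the residuals]\label{p:balance}
There are exit probabilities $\kappa_t:A\to[\eta\delta,1]$, equal to $1$ for terminal types, such that $r_t=w-(1-\kappa_t)(1-\phi_t)$ satisfies
\[
|r_t|\le3\kappa_t/\eta\ \text{ on }A,\qquad
\sum_tp_tr_t=0\ \text{ off the cap},\qquad
\sum_tp_t\kappa_t\le4\delta\ \text{ on the cap}.
\]
\end{proposition}

\begin{proof}
Let $\hat\zeta=\max(\zeta,e^\alpha\delta)\le2$. We have $\phi_t\le(1+\eta)\hat\zeta e^{\alpha\Delta_t}$ for every $t$. For $t<L$ this follows from \eqref{Phi} and $\Delta_t\ge-1$, and for $t=L$ from \eqref{Lcond}. By \eqref{drift},
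\begin{equation}\label{phibar}
\sum_tp_t\phi_t\le(1+\eta)(1-5\eta)\hat\zeta\le\hat\zeta .
\end{equation}
Put $\kappa_t^0=1$ for terminal types, and $\kappa_t^0=\eta(\phi_t+\hat\zeta)\le3\eta$ otherwise. In both cases, $(1-\kappa_t^0)(1-\phi_t)\ge1-(1+\eta)\phi_t-\eta\hat\zeta$. Since $(1+\eta)^2(1-5\eta)\le1-2\eta$,
\[
S:=\sum_tp_t(1-\kappa_t^0)(1-\phi_t)\ge1-(1-\eta)\hat\zeta .
\]
Off the cap, $\hat\zeta=\zeta\in[\delta,1]$, so $S>0$, and $S\ge w$ by \eqref{Phi}. There we define $1-\kappa_t=(1-\kappa_t^0)w/S$, which makes $\sum_tp_tr_t=0$. On the cap we set $\kappa_t=\kappa_t^0\le\phi_t+\hat\zeta$. Then \eqref{phibar} gives $\sum_tp_t\kappa_t\le2\hat\zeta\le4\delta$.

Everywhere on $A$, we have $\kappa_t\ge\eta(\phi_t+\hat\zeta)\ge\eta\delta$. Since $r_t=\phi_t-\Phi(\zeta)+\kappa_t(1-\phi_t)$, it follows that $|r_t|\le\phi_t+2\hat\zeta+\kappa_t\le3\kappa_t/\eta$.
\end{proof}

\begin{proposition}[Hiding the types]\label{p:hide}
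Assume \eqref{Lcond}. There is $c_1>0$ such that $\Risk(n,k,m)\ge cM^2$ whenever
\[
0<M\le\eta/6,\qquad M\norm w_{C^s}\le2,\qquad nM^2\delta^B\le c_1 .
\]
\end{proposition}

\begin{proof}
\emph{Labels.} Let $R$ be an integer, which will tend to infinity with all other parameters fixed. Define the \emph{levels}
\[
A_z=\{x\in A:e^{-\alpha z/R}<\zeta(x)\le e^{-\alpha(z-1)/R}\},\qquad z=1,2,\dots
\]
Then $\nu(A_z)\propto e^{-\theta\alpha z/R}$. A type $t<L$ is terminal on $A_z$ exactly when $z-R\Delta_t\le0$. Let $\epsilon_R$ be the modulus of continuity of $\Phi$ at distance $\alpha/R$. It bounds the oscillation of $w$ on each level, and tends to zero.

On $A_z$, the variable $\zeta^\theta$ is uniform on an interval. Rescale it affinely to a uniform variable $y\in[0,R)$, and call $\lfloor y\rfloor$ the \emph{strip index}. Partition $[0,1)$ into intervals of lengths $p_t/k$, indexed by a type $t$ and a \emph{phase} $i\in\{1,\dots,k\}$. Draw independent uniform shifts $S_{z,j}\in[0,1)$. A point of $A_z$ gets the label $(z,t,i)$ if the fractional part of $y+S_{z,\lfloor y\rfloor}$ lies in the interval $(t,i)$. For every value of the shifts, the region with this label has measure
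\begin{equation}\label{mass}
\nu(A_z)p_t/k\ \propto\ \Lambda_t\exp\{-\theta\alpha(z/R+a_t)\}.
\end{equation}

\emph{The kernel on $K$.} To move to a label means to move to a $\nu$-uniform point of its region. Define $H$ as follows.
\begin{itemize}
\item Points outside the levels exit at once.
\item A point with label $(z,t,i)$, $i<k$, takes an \emph{idle} step. It exits with probability $\epsilon_R$, and otherwise moves to $(z,t,i+1)$.
\item A point $x$ with label $(z,t,k)$ takes an \emph{active} step. It exits with probability $\kappa_t(x)$, and otherwise moves to $(z-R\Delta_t,t+1,1)$.
\end{itemize}
The chain exits within $kL\le m$ steps. The map from a label to its successor is injective and preserves $z/R+a_t$. By \eqref{mass}, the density of $\nu H^j$ on any region is therefore at most a ratio $\Lambda_t/\Lambda_{t'}\le\Lambda$. So Assumption~\ref{a:dom} holds.

\emph{The exits.} For $\omega\in\{-1,1\}$, divide the exit probability by setting
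\begin{align*}
P_\omega(\cdot,\{\partial_1\})&=\tfrac12\big[1-H\one+\omega M(I-H)w\big],\\
P_\omega(\cdot,\{\partial_0\})&=\tfrac12\big[1-H\one-\omega M(I-H)w\big].
\end{align*}
We check that $M|(I-H)w|\le1-H\one$ for large $R$. This is clear outside the levels. At an idle step, $|(I-H)w|\le2\epsilon_R$. At an active step, $|(I-H)w-r_t|\le\epsilon_R$, while $M|r_t|\le\kappa_t/2$ and $\kappa_t\ge\eta\delta$. Thus $P_\omega$ is a transition kernel. The function
\[
u_\omega=\tfrac12(1+\omega Mw)
\]
solves \eqref{fta} for $P_\omega$, and the solution is unique because $H^m=0$. It belongs to $\F$ and does not depend on the shifts. The random shifts therefore define two priors to which \eqref{lecam} applies.

\emph{An ideal experiment.} Modify the generation of each path in three ways. Draw every point of a level, including the initial point, uniformly from the whole level rather than from its labeled region. Suppress the exits at idle steps. At an active step, exit to $\partial_1$ and $\partial_0$ with probabilities $\frac12(\kappa_t\pm\omega Mr_t)$.

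We couple this with the true experiment, averaged over the shifts, by generating the points one at a time. A uniform point of a labeled region has a uniform strip index. If that index has not occurred before, its shift is independent of the past. The point is then uniform in its strip, whatever its type and phase, exactly as in the ideal experiment. There are at most $n(k+1)$ points in all. The other two modifications change each transition by at most $\epsilon_R$ in total variation. The two experiments are thus within total variation distance
\[
n^2(k+1)^2/R+nk\epsilon_R\longrightarrow0 .
\]

\emph{Information in the ideal experiment.} The paths are now independent. A path started off $A$ has the same law under both signs, because $w=0$ there. A path started in a level has exactly one active step among its $k$ steps. Reveal its phase, which can only increase the divergence. The position $x$ at the active step has law $\nu(\cdot\mid A)$, and the type has law $(p_t)$, independently of everything observed up to that time. The sign $\omega$ enters only through the two exit probabilities
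\[
\tfrac12\big(\bar\kappa(x)\pm\omega M\bar r(x)\big),\qquad\bar\kappa=\sum_tp_t\kappa_t,\quad\bar r=\sum_tp_tr_t .
\]
By Proposition~\ref{p:balance}, $\bar r=0$ off the cap and $|M\bar r/\bar\kappa|\le3M/\eta\le1/2$. The divergence for one path is therefore at most
\[
\int_{\rm cap}4\bar\kappa\Big(\frac{M\bar r}{\bar\kappa}\Big)^2d\nu
\le\frac{36M^2}{\eta^2}\cdot4\delta\cdot(2\delta)^\theta=CM^2\delta^B .
\]
For small $c_1$, the divergence for $n$ paths is at most $1/2$. Letting $R\to\infty$ in \eqref{lecam} gives $\Risk(n,k,m)\ge M^2\norm w_2^2/8\ge cM^2$.
\end{proof}

\subsection{Assembling the bounds}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For \eqref{lower}, take
\[
L=\lfloor m/k\rfloor,\qquad\delta=n^{-1/\gamma},\qquad M=c_2\,\delta^{s(\theta-D)/d}.
\]
Suppose $\log2\le\log n\le cB^{m/k}$. For small $c$, this forces $L\ge L_0$, and Proposition~\ref{p:schedule} gives $\alpha\Delta_L\ge\log n\ge\log(1/\delta)$. So \eqref{Lcond} holds. We also have $nM^2\delta^B=c_2^2$. By Proposition~\ref{p:profile}, all conditions of Proposition~\ref{p:hide} hold for small $c_2$. Since $M^2=c_2^2n^{-\rho(B)}$, this proves \eqref{lower}.

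For \eqref{upper}, use the estimator \eqref{est} with $q=\max\{3,\lceil n^{\theta/(d\gamma)}\rceil\}$, so that $n^{\theta/\gamma}\le J\le Cn^{\theta/\gamma}$. Suppose $\log n\ge CB^{m/k}$ with $C$ large. Then the second term in Proposition~\ref{p:agg} is the larger one, and
\[
\tau_*\le J^{1/(\theta+1/(2h))}\le Cn^{1/\gamma-c/h}.
\]
Substitute this into Proposition~\ref{p:est}. The two exponents agree, because
\[
\frac{1+\theta}\gamma-1=-\rho(B)=\frac{2s}{\bar s\gamma}-\frac{2s\theta}{d\gamma}.
\]
Hence $\E\norm{\hat u-u^*}_\infty^2\le Cn^{-\rho(B)-c/h}\log n$. The hypothesis on $n$ gives $h\le C\log\log n$, so $\log n\le Cn^{c/(2h)}$. Since $h\le2m/k$, the bound \eqref{upper} follows after decreasing $c$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aristoff et al.(2026)]{AWZ}
D.~Aristoff, R.~J. Webber and D.~M. Zuckerman.
Markov state models revisited: Principles and algorithms for unbiased observables.
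arXiv:2607.19452, 2026.

\bibitem[Azar et al.(2013)]{AMK}
M.~G. Azar, R.~Munos and H.~J. Kappen.
Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model.
\emph{Machine Learning} 91, 2013.

\bibitem[Baird(1995)]{Baird}
L.~Baird.
Residual algorithms: Reinforcement learning with function approximation.
\emph{International Conference on Machine Learning}, 1995.

\bibitem[Birg\'e(2006)]{Birge}
L.~Birg\'e.
Model selection via testing: an alternative to (penalized) maximum likelihood estimators.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 42, 2006.

\bibitem[Chen and Qi(2022)]{CQ}
X.~Chen and Z.~Qi.
On well-posedness and minimax optimal rates of nonparametric $Q$-function estimation in off-policy evaluation.
arXiv:2201.06169, 2022.

\bibitem[Cheng and Weare(2024)]{CW}
X.~Cheng and J.~Weare.
The surprising efficiency of temporal difference learning for rare event prediction.
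arXiv:2405.17638, 2024.

\bibitem[Foster et al.(2022)]{Foster}
D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi and Y.~Xu.
Offline reinforcement learning: Fundamental barriers for value function approximation.
\emph{Conference on Learning Theory}, 2022.

\bibitem[Jia et al.(2024)]{Jia}
Z.~Jia, A.~Rakhlin, A.~Sekhari and C.-Y. Wei.
Offline reinforcement learning: Role of state aggregation and trajectory data.
arXiv:2403.17091, 2024.

\bibitem[Qu et al.(2025)]{QBG}
Y.~Qu, J.~Blanchet and P.~Glynn.
Deep learning for Markov chains: Lyapunov functions, Poisson's equation, and stationary distributions.
arXiv:2508.16737, 2025.

\bibitem[Stone(1982)]{Stone}
C.~J. Stone.
Optimal global rates of convergence for nonparametric regression.
\emph{Annals of Statistics} 10, 1982.

\bibitem[Sutton and Barto(2018)]{SB}
R.~S. Sutton and A.~G. Barto.
\emph{Reinforcement Learning: An Introduction}, second edition. MIT Press, 2018.

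\bibitem[Tsitsiklis and Van Roy(1997)]{TVR}
J.~N. Tsitsiklis and B.~Van Roy.
An analysis of temporal-difference learning with function approximation.
\emph{IEEE Transactions on Automatic Control} 42, 1997.

\bibitem[Tsybakov(2009)]{Tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Xie and Jiang(2021)]{XJ}
T.~Xie and N.~Jiang.
Batch value-function approximation with only realizability.
\emph{International Conference on Machine Learning}, 2021.

\bibitem[Zanette(2021)]{Zanette}
A.~Zanette.
Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL.
\emph{International Conference on Machine Learning}, 2021.

\end{thebibliography}
\end{document}
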